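# On the optimality of eigenvalues for counting principal components in non-normal data

Claude

*Autonomous unpublished manuscript*

## Summary

We consider whether statistics other than the sample eigenvalues, such as the lengths of residuals, can reveal additional principal components when the scores are independent but not normal and the principal directions are unknown. For bounded scores observed with an arbitrarily small normal error, and signal scores that are strictly sub-Gaussian, we show that they cannot, once the dimension exceeds a constant multiple of the sample size. The Baik–Ben Arous–Péché threshold is then the exact limit of all procedures, for each fixed distribution. When the dimension is much larger than the sample size, we obtain the likelihood ratio below the threshold, and find that the eigenvalues are asymptotically sufficient for the number of components. The lower bound extends to factor models with unequal noise variances. The conclusion fails when the dimension is a small multiple of the sample size.

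## 1. Introduction

Let $\mathcal X=[X_1,\ldots,X_n]^T$ be an $n\times d$ matrix of independent observations from the spike model

$$X_j=U\Lambda^{1/2}Z_j,\qquad \Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_m,1,\ldots,1),\qquad \lambda_1\ge\cdots\ge\lambda_m>1. \tag{1}$$

Here $U$ is an unknown orthogonal matrix, and the scores $Z_j=(z_{1j},\ldots,z_{dj})^T$ are independent and standardized. Write

$$\rho=(n/d)^{1/2},\qquad \theta_k=(\lambda_k-1)\rho .$$

The $k$th sample eigenvalue separates from the noise when $\theta_k>1$, and not when $\theta_k<1$ (Baik et al., 2005; Baik & Silverstein, 2006). Most estimators of $m$ rest on this fact (Kritchman & Nadler, 2008; Passemier & Yao, 2014). For normal scores no method can do better (Onatski et al., 2013, 2014). That conclusion uses the sufficiency of the eigenvalues among invariant statistics, which is a property of the normal distribution.

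Jung, Lee & Ahn (2018) took a different route. Working with independent non-normal scores and $d\gg n$, they estimated $m$ from the skewness of the residual lengths, which are not functions of the eigenvalues. They proved consistency for spikes of order $d$. Their proposal raises a basic question: how much information about $m$ do non-normal data carry outside the eigenvalues?

Existing results suggest that there is a good deal. Perry et al. (2018) showed that non-normal noise makes spectral detection suboptimal in the spiked Wigner model. Jung, Chung & Lee (2021) lowered the threshold for data matrices by transforming the entries, and a recent preprint (arXiv:2612.27413) obtains further gains from entrywise statistics. All of these methods need the coordinates in which the noise is independent, and in (1) those coordinates are unknown. On the other side, the exact optimality results that we know of for this problem either assume normal noise (Onatski et al., 2013; El Alaoui & Jordan, 2018) or compare only linear spectral statistics (Dobriban, 2017; Jung, Chung & Lee, 2021).

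We answer the question for a class of distributions defined in Section 3.1. If $d/n$ exceeds a constant, then $\theta_m=1$ is the exact threshold for consistent estimation of $m$ by any method. This holds for each distribution, even when that distribution is known. If $d/n\to\infty$, the log-likelihood ratio below the threshold is an explicit function of the eigenvalues, so other statistics cannot improve even the limiting power. If $d/n$ is small, non-normality removes the threshold altogether.

These statements do not follow from a normal approximation. Total variation approximations to the Gram matrix by a normal matrix require $d\gg n^3$ (Bubeck & Ganguly, 2018), and in our setting the Gram matrix can typically be distinguished from a Wishart matrix with certainty. We compare two non-normal models instead. Shifting the noise by the signal, which is easy to detect in the right coordinates, is shown to give almost the same Gram matrix as an exponential tilt of the noise, which is hard to detect in any coordinates.

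## 2. Invariant tests to determine $m$

### 2.1. Motivation

Let $G=\mathcal X\mathcal X^T$ be the Gram matrix. We call a procedure *invariant* if it is a possibly randomized function of $G$. The distribution of $G$ does not depend on $U$. If $U$ is uniformly distributed, the conditional distribution of $\mathcal X$ given $G$ is the same under all the models considered here. Any error probabilities attained uniformly in $U$ are therefore attained by an invariant procedure, and it suffices to study these.

If $G$ has eigenvalues $g_1\ge\cdots\ge g_n$ and eigenvectors $v_1,\ldots,v_n$, the scaled squared residual lengths of Jung, Lee & Ahn (2018) are

$$R_j(k)=d^{-1}\sum_{i>k}g_iv_{ij}^2 .$$

They are invariant, as are the sample scores and all distances between observations. For normal data the $v_i$ are uniformly distributed and independent of the $g_i$. For other data they are not, and the issue is whether this helps in testing $H_k:m=k$ against $m>k$.

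### 2.2. Test statistics

Put $A=(nd)^{-1/2}(G-dI_n)$. The usual eigenvalue count is

$$\hat m_E=\#\{\text{eigenvalues of }A\text{ exceeding }2+\rho+\delta_n\},$$

where $\delta_n\to0$ slowly. Let $\nu$ be the fourth moment of the noise scores. For $0<\theta<1$ define

$$S(\theta)=-\tfrac12\log\det\{(1+\theta^2)I_n-\theta A\}+\beta\theta\operatorname{tr}A,\qquad \beta=\frac1{\nu-1}-\frac12, \tag{2}$$

with $S(\theta)=0$ if the matrix in braces is not positive definite. This is the $d\gg n$ form of the statistic that Jung, Chung & Lee (2021) showed to be best among linear spectral statistics.

### 2.3. Example

Let the noise variables be $(1-\sigma^2)^{1/2}\xi+\sigma g$, where $\xi$ is a random sign and $g$ is standard normal. Add one factor with normal scores and loadings $\pm\{(\lambda-1)/d\}^{1/2}$, and let $\theta=(\lambda-1)\rho$.

In the coordinates of the noise, and with $d/n$ converging, the factor is detectable whenever $\theta$ exceeds the reciprocal of the Fisher information of the noise (Jung, Chung & Lee, 2021, Theorem 3.2). This bound tends to zero with $\sigma$. After an unknown rotation the noise remains visibly non-normal, since the squared lengths have variance $(\nu-1)d$ rather than $2d$. Nevertheless, Theorem 3 below shows that the factor cannot be detected consistently for any $\theta<1$, provided that $d/n$ is large enough.

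Some smoothness is necessary for this. If $\sigma=0$, the entries of $G$ are integers under $H_0$, and any continuous factor is detected without error.

## 3. Asymptotic null and alternative distributions

### 3.1. Models

Throughout, $m$ is fixed, $n\to\infty$ and $d/n\to\gamma\in(0,\infty]$. Fix $K<\infty$ and $\sigma>0$. Let $\mathcal F$ be the class of distributions of $\xi+\sigma g$, where $E\xi=0$, $|\xi|\le K$, and $g$ is an independent standard normal variable. Thus $\mathcal F$ describes bounded variables observed with normal error. Its members may be skewed or multimodal, and $\sigma$ may be arbitrarily small.

*Condition 1.* The noise scores $z_{ij}$ $(i>m)$ have a common distribution $F\in\mathcal F$ with unit variance.

*Condition 2.* For each $k\le m$, the scores $z_{kj}$ have a common distribution in $\mathcal F$ with unit variance, and are strictly sub-Gaussian: $E\exp(tz_{kj})\le\exp(t^2/2)$ for all $t$.

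The inequality in Condition 2 holds for standardized normal, uniform and symmetric two-point variables, and is preserved by standardized independent sums. A condition of this kind is needed even with normal noise, because very sparse scores can be found below the threshold by exhaustive search (Banks et al., 2018; Perry et al., 2018). No such restriction is placed on the noise.

### 3.2. The case of equal noise variances

In the following, the *reduced model* is (1) with its $m$th component turned into noise, so that $\lambda_m=1$ and $z_{mj}\sim F$.

**Theorem 1.** *Assume (1) and Conditions 1–2. There is a constant $\gamma_0$, depending only on $K/\sigma$, for which the following hold.*

*(i) Suppose that $\gamma>\gamma_0$ and $\limsup\theta_m<1$. If an invariant estimator satisfies $\mathrm{pr}(\hat m=m-1)\to1$ in the reduced model, then in model (1)*

$$\limsup\mathrm{pr}(\hat m=m)\le(\gamma_0/\gamma)^{1/2}<1 .$$

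*(ii) If $\liminf\theta_m>1$, then $\mathrm{pr}(\hat m_E=m)\to1$, for any $\gamma$ and any $\delta_n$ tending to zero slowly enough.*

Part (ii) is the classical phase transition and is included for comparison. Part (i) says that no use of lengths, scores or higher moments improves on it. The threshold is exact at every fixed ratio above $\gamma_0$. When $\gamma=\infty$ the bound is zero, however slowly $d/n$ diverges. The first $m-1$ spikes may have any size, including the order $d$ of pervasive factors.

Below the threshold, tests can still have nontrivial power. The next result determines how much. Let $L$ be the likelihood ratio of the whole matrix $G$ for model (1) against $H_0$, under which $\Lambda=I_d$ and all scores have distribution $F$.

**Theorem 2.** *Assume (1) and Conditions 1–2. Suppose that $\gamma=\infty$ and that $\theta_1,\ldots,\theta_m\in(0,1)$ are fixed. Then there are constants $c_n$ such that, under $H_0$,*

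$$\log L=\sum_{k=1}^mS(\theta_k)-c_n+o_p(1)\to N(-\omega^2/2,\ \omega^2)$$

*in distribution, where*

$$\omega^2=\sum_{k,l=1}^m\left\{-\tfrac12\log(1-\theta_k\theta_l)+\beta\theta_k\theta_l\right\}.$$

By Le Cam's lemmas, the greatest limiting power of an invariant test of level $\alpha$ is $\Phi\{\omega-\Phi^{-1}(1-\alpha)\}$, and it is attained by rejecting for large $\sum_kS(\theta_k)$. Since every such likelihood ratio is asymptotically a function of the eigenvalues, the eigenvalues are asymptotically sufficient for any finite family of models below the threshold.

Theorem 2 also identifies the role of the lengths. Compared with the normal case, where $\beta=0$, the only change in (2) is a multiple of $\operatorname{tr}A$. The squared lengths should thus be given a different weight according to their variance, but only their sum is needed. Their skewness adds nothing.

### 3.3. The case of unequal noise variances

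Jung, Lee & Ahn (2018) emphasized that noise variances are rarely equal. Consider the factor model

$$X_j=U(qz_j+\epsilon_j). \tag{3}$$

The scores $z_j$ are independent, standardized and strictly sub-Gaussian. The $\epsilon_{ij}$ are independent of them and of each other, with distributions $F_i\in\mathcal F$ and variances $\tau_i$, which may vary freely with $i$ and $n$. For $\lambda\ge2\max_i\tau_i$, define

$$\theta^2=n\Big/\sum_{i=1}^d\frac{\tau_i^2}{(\lambda-\tau_i)^2},\qquad q_i^2=\frac{\theta^2\tau_i^2}{n(\lambda-\tau_i)} . \tag{4}$$

Then $\sum_iq_i^2/(\lambda-\tau_i)=1$, so the largest population eigenvalue in (3) is $\lambda$, whatever the signs of the $q_i$.

**Theorem 3.** *There is a constant $\gamma_0$, depending only on $K/\sigma$, with the following property. Suppose that $\gamma>\gamma_0$ and $\limsup\theta<1$. For any invariant test of $q=0$ whose size tends to zero, the signs of the loadings (4) can be chosen so that the upper limit of its power is at most $(\gamma_0/\gamma)^{1/2}$.*

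If the $F_i$ are symmetric, the signs do not affect the distribution of $G$. Further independent components, on additional coordinates, add an independent term to $G$ and cannot increase the power.

The equation $\theta=1$ is the known condition for the emergence of an outlying eigenvalue with unequal noise variances. We do not reprove that fact; see Bai & Yao (2012), Benaych-Georges & Nadakuditi (2012) and, for $d\gg n$, Seo (2026). When $\gamma=\infty$ the threshold is asymptotically $\lambda=\upsilon_O(d/n)^{1/2}$, where $\upsilon_O^2=d^{-1}\sum_i\tau_i^2$ is the off-diagonal variance in Theorem 1 of Jung, Lee & Ahn (2018).

## 4. Principal components in low dimension

We end by showing that a lower bound on $d/n$ is essential.

**Theorem 4.** *In (1), let all scores have the same non-normal distribution $F\in\mathcal F$ with unit variance. There is a $\gamma_1>0$, depending on $F$, such that if $0<\gamma\le\gamma_1$, then for every fixed $\lambda_1>1$ some invariant test of $m=0$ against $m=1$ has both error probabilities tending to zero.*

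For a non-normal, strictly sub-Gaussian $F$, the critical size of a spike is therefore $1$ when $\gamma\le\gamma_1$, and $1+\gamma^{1/2}$ when $\gamma>\gamma_0$. In the first regime the directions can be learned from non-normality, as in independent component analysis. Barbier et al. (2024) predict a transition of a similar kind in matrix denoising.

We have not determined what happens between $\gamma_1$ and $\gamma_0$. Our results do not cover heavy-tailed scores, and with unequal variances they cover the loadings (4) rather than all loadings.

## Supplementary material

### S1. Hiding one variable

Take $U=I_d$ and let $x_1,\ldots,x_d\in\mathbb R^n$ be the columns of $\mathcal X$, so that $G=\sum_ix_ix_i^T$. In Sections S1–S3 we rescale the data so that $\sigma^2=1+\eta$, with $\eta=10^{-3}$.

Constants $C,c$, and those implicit in $\lesssim$, depend only on $K/\sigma$, on $m$, and on the bound $C_0$ in (S5). We assume that $n$ is large and that $d/n$ exceeds such a constant. For random matrices or their laws, $\approx$ means that the total variation distance is at most $C\rho+o(1)$.

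Each density $f$ in $\mathcal F$ is $\mu*\phi$, where $\phi$ is the standard normal density and $\mu$ is the law of $\xi+\eta^{1/2}g$. Call a signed measure on $\mathbb R$ *light* if its $k$th absolute moment is at most $C4^{-k}(k!)^{1/2}$ for all $k$. Since $E|g|^k\le(k!)^{1/2}$, the measure $\mu$ is light.

Let $\Gamma$ be a $(d-n)\times n$ standard normal matrix. Let $u$ be uniform on the unit sphere of $\mathbb R^{d-n}$, with first coordinate $T$. For a signed measure $\mu$ on $\mathbb R^n$, define

$$\ell_\mu^{(r)}(\Gamma)=\int E_u\exp\{r\,u^T\Gamma s-r^2\|s\|^2/2\}\,\mu(ds),\qquad \ell_\mu=\ell_\mu^{(1)} .$$

**Lemma S1.** *Let $x_i=s_i+g_i$, where all vectors are independent and the $g_i$ are standard normal. There is a random matrix $G'$, independent of $\Gamma$ and with law determined by those of $s_2,\ldots,s_d$, such that for bounded $\psi$ and finite signed $\mu$,*

$$\int E\{\psi(G)\mid s_1=s\}\,\mu(ds)=E\{\psi(G'+\Gamma^T\Gamma)\,\ell_\mu(\Gamma)\}. \tag{S1}$$

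*If $\mu$ is a finite linear combination of products of light measures and $r^2\le6$, then*

$$E\{\ell_\mu^{(r)}\}^2=\sum_{|\alpha|\ \mathrm{even}}\frac{E(r^2T)^{|\alpha|}}{\alpha!}\left(\int s^\alpha\,d\mu\right)^2, \tag{S2}$$

*where $\alpha$ ranges over multi-indices.*

*Proof.* Condition on $s_2,\ldots,s_d$, and let $S_0$ be the square root of $\sum_{i\ge2}s_is_i^T$. Consider the $d\times n$ matrix with rows $s^T,s_2^T,\ldots,s_d^T$, and the matrix obtained by stacking $S_0$ on $us^T$. They have the same cross-product, so they differ by an orthogonal transformation of $\mathbb R^d$, which preserves the normal noise.

Hence $G$ is distributed as $G'+(\Gamma+us^T)^T(\Gamma+us^T)$, where $G'$ is the cross-product of $S_0$ plus noise. Averaging over $u$ and changing measure gives (S1). Normal integration gives

$$E\{\ell^{(r)}_\mu\}^2=\iint E\exp(r^2Ts^Ts')\,\mu(ds)\mu(ds').$$

The expansion of the exponential converges absolutely by lightness, and $T$ is symmetric. ∎

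The invariance used here is the classical one behind the noncentral Wishart distribution. Calculations like (S2) are familiar from hidden-direction problems (Diakonikolas et al., 2017).

The even moments of $T$ are at most those of $N\{0,1/(d-n)\}$. Consequently, for fixed $p\ge0$,

$$E\{|T|^p\exp(CnT^2+Cd^{1/2}|T|)\}\lesssim d^{-p/2}. \tag{S3}$$

The Ornstein–Uhlenbeck operator $\mathcal T_r$ satisfies $\mathcal T_{1/r}\ell^{(r)}_\mu=\ell_\mu$. We use two hypercontractive inequalities. The first is $\|\mathcal T_{1/\sqrt3}h\|_4\le\|h\|_2$ (Nelson, 1973). The second is $\|\mathcal T_{1/\sqrt6}h\|_{-2}\ge\|h\|_{1/2}$ for $h>0$ (Borell, 1982).

**Lemma S2.** *In Lemma S1, let $R$ be the law of $G$ when $s_1=0$.*

*(a) If $s_1$ has independent coordinates with moment generating functions at most $\exp(Ct^2)$, then the law of $G$ is $\approx R$ and is contiguous to $R$.*

*(b) If $x_1$ has independent coordinates with a density in $\mathcal F$, and $\mu$ is the law of $s_1$, then $E\ell_\mu^{-2}\le C$. Moreover, $R$ is contiguous to the law of $G$.*

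*Proof.* (a) Condition $s_1$ on the event $\|s_1\|^2\le Cn$, whose probability tends to one. For the conditioned law,

$$E\ell_\mu^2\le\{1+o(1)\}E\exp(CnT^2)\le1+C\rho^2+o(1).$$

Both assertions follow from (S1) and the Cauchy–Schwarz inequality.

(b) Put $h=\ell_\mu^{(\sqrt6)}$. The coordinates of $s_1$ are light with mean zero, so (S2) gives $Eh^2\le E\exp(CnT^2)\le C$. As $Eh=1$, Hölder's inequality gives $\|h\|_{1/2}\ge1/Eh^2$. Borell's inequality then bounds $E\ell_\mu^{-2}$. Finally, $R(B)^2\le\mathrm{pr}(G\in B)\,E\ell_\mu^{-1}$ for every event $B$. ∎

### S2. Shifts and tilts

Let $f$ be a density in $\mathcal F$ with variance $\tau$, and let $\upsilon$ be the variance of $x^2$ under $f$. For small $a$, define the tilted density

$$f^a(x)\propto f(x)\exp(ax/\tau+\beta a^2x^2),\qquad \beta=\frac1\upsilon-\frac1{2\tau^2}.$$

For unit variance this $\beta$ is the one in (2). Expansion in $a$ gives

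$$\frac{f^a(x)}{f(x)}=1+a\frac x\tau+a^2\frac{x^2-\tau}{\upsilon}+\cdots . \tag{S4}$$

Let $q$ and $w$ be independent random matrices with rows $q_1,\ldots,q_d$ and $w_1,\ldots,w_n$ in $\mathbb R^m$, and put $a_{ij}=q_i^Tw_j$. Assume that the law of $q$ is invariant under a change of sign of any row, and that

$$n^{-1}\sum_j\|w_j\|^8\le C_0,\qquad d^{-1}\sum_i\{(nd)^{1/4}\|q_i\|\}^8\le C_0 . \tag{S5}$$

In particular, $\max|a_{ij}|\to0$. Given $(q,w)$, let the entries $x_{ij}$ be independent. Write $P_N$, $P_S$ and $Q$ for the unconditional laws of $G$ when their densities are $f_i(x)$, $f_i(x-a_{ij})$ and $f_i^{a_{ij}}(x)$, respectively.

**Proposition S1.** *(a) The total variation distance between $P_S$ and $Q$ is at most $C\rho$.*

*(b) If primes denote an independent copy of $(q,w)$, then*

$$\int(dQ/dP_N)^2dP_N\le e^{C\rho+o(1)}E\exp(V_1+V_2),$$

*where $V_1=\sum_{i,j}a_{ij}a'_{ij}/\tau_i$ and $V_2=\sum_{i,j}\beta_ia_{ij}^2a_{ij}'^2$. Moreover, $|V_2|\le C$.*

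*Proof of (a).* Condition on $(q,w)$ and multiply the rows of $q$ by independent random signs. The columns $x_i$ are then independent, and we change them from shifted to tilted one at a time.

Fix $i$, write $a_j=a_{ij}$, and put $\kappa=1+(nd)^{1/4}\|q_i\|$. By (S5), we have $\kappa\lesssim d^{1/8}$, and the sums $A_p=\sum_ja_j^p$ satisfy

$$A_2\lesssim\kappa^2\rho,\qquad A_4\lesssim\kappa^4/d,\qquad A_6\lesssim\kappa^6\rho/d,\qquad A_8\lesssim\kappa^8/d^2 . \tag{S6}$$

*One coordinate.* The shifted density is $\mu_a*\phi$, where $\mu_a$ is a translate of $\mu$. Completing the square shows that $f^a=\tilde\mu_a*\phi$, where $\tilde\mu_a$ is the law of

$$\frac{\xi+\sigma^2a/\tau}{1-2\beta\sigma^2a^2}+\left(\frac{\sigma^2}{1-2\beta\sigma^2a^2}-1\right)^{1/2}g$$

after $\xi$ has been reweighted by a bounded factor that is smooth in $a$. The coefficient of $g$ is smooth and at most $2\eta^{1/2}$. Both measures are therefore light. Their $k$th moments $c_k(a)$ and $\tilde c_k(a)$, together with their first four derivatives in $a$, are bounded by $C4^{-k}(k!)^{1/2}$.

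Write $c_{k0}$ and $c_{k1}$ for the even and odd parts of $c_k$. Let $\Delta_{ke}=|c_{ke}-\tilde c_{ke}|$ and $M_{ke}=\max(|c_{ke}|,|\tilde c_{ke}|)$. We have $c_1=a$ and $c_2=\tau-1+a^2$. By (S4), $\tilde c_1$ has the same linear term as $c_1$, and $\tilde c_2$ has the same constant and quadratic terms as $c_2$. Also $c_k(0)=\tilde c_k(0)$. Up to the factor $C4^{-k}(k!)^{1/2}$, this gives the following bounds.

| | $\Delta_{k0}$ | $\Delta_{k1}$ | $M_{k0}$ | $M_{k1}$ |
|---|---|---|---|---|
| $k=1$ | $a^2$ | $\lvert a\rvert^3$ | $a^2$ | $\lvert a\rvert$ |
| $k=2$ | $a^4$ | $\lvert a\rvert$ | $1$ | $\lvert a\rvert$ |
| $k\ge3$ | $a^2$ | $\lvert a\rvert$ | $1$ | $\lvert a\rvert$ |

*One column.* Let $\pi$ be the average of $\bigotimes_j\mu_{a_j}$ and $\bigotimes_j\mu_{-a_j}$, and define $\tilde\pi$ likewise. Then

$$\int s^\alpha d\pi=\sum_e\prod_jc_{\alpha_je_j}(a_j),$$

where $e\in\{0,1\}^n$ has an even sum and vanishes outside the support of $\alpha$. If that support has $p$ elements, telescoping each product gives at most $p2^p\le4^p$ terms. Hence

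$$\left\{\int s^\alpha d(\pi-\tilde\pi)\right\}^2\le4^p\sum_e\sum_{j:\alpha_j>0}\Delta_{\alpha_je_j}(a_j)^2\prod_{l\ne j}M_{\alpha_le_l}(a_l)^2 . \tag{S7}$$

Put $t=|T|$. For $b,e\in\{0,1\}$, define

$$D_{be}=4\sum_j\ \sum_{k\ge1,\ k\equiv b\ (\mathrm{mod}\ 2)}\frac{t^k}{k!}\Delta_{ke}(a_j)^2 .$$

Define $W_{be}$ in the same way from $M_{ke}$, and let $W$ be the sum of the four $W_{be}$.

Give coordinate $j$ the class $(\alpha_j,e_j)$ modulo 2. In (S2) and (S7) the classes sum to $(0,0)$. If the distinguished coordinate has a nonzero class, then either another coordinate has the same class, or two other coordinates have the two remaining nonzero classes. Thus $E(\ell_\pi-\ell_{\tilde\pi})^2$ is at most the expectation of

$$\begin{aligned}e^W\{D_{00}&+D_{10}(W_{10}+W_{11}W_{01})+D_{11}(W_{11}+W_{10}W_{01})\\&+D_{01}(W_{01}+W_{10}W_{11})\}.\end{aligned} \tag{S8}$$

From the table,

$$\begin{aligned}
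&D_{00}\lesssim t^2A_8+t^4A_4, &&D_{10}\lesssim tA_4, &&D_{11}\lesssim tA_6+t^3A_2, &&D_{01}\lesssim t^2A_2,\\
&W_{00}\lesssim nt^2, &&W_{10}\lesssim tA_4+nt^3, &&W_{11}\lesssim tA_2, &&W_{01}\lesssim t^2A_2 .
\end{aligned}$$

In particular, $W\lesssim nt^2+d^{1/2}t$. By (S3) we may drop $e^W$ and put $t=d^{-1/2}$ in these polynomial bounds, at the cost of a constant. Using (S6) and $1/d\le\rho^2$, they become

$$\begin{aligned}
&D_{00}\lesssim\kappa^8d^{-3}, &&D_{10}\lesssim\kappa^4d^{-3/2}, &&D_{11}\lesssim\kappa^6\rho d^{-3/2}, &&D_{01}\lesssim\kappa^2\rho d^{-1},\\
& &&W_{10}\lesssim\kappa^4\rho^2d^{-1/2}, &&W_{11}\lesssim\kappa^2\rho d^{-1/2}, &&W_{01}\lesssim\kappa^2\rho d^{-1}.
\end{aligned}$$

Every term of (S8) is therefore $O(\kappa^{12}\rho^2/d^2)$. By (S1), changing column $i$ costs at most $C\kappa^6\rho/d$ in total variation. Summing over $i$ and using (S5) proves (a).

*Proof of (b).* It suffices to bound the second moment of the likelihood ratio of the entries, since that of $G$ is its conditional expectation. The function $\log\int f^af^{a'}/f$ is analytic near zero, is symmetric, and vanishes when $aa'=0$. By (S4) it equals

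$$\frac{aa'}\tau+h(a^2a'+aa'^2)+\beta a^2a'^2+h'(a^3a'+aa'^3)+O(|a|^5+|a'|^5)$$

for bounded constants $h,h'$.

Insert independent random signs $e,e'$ in row $i$ of $q,q'$, and sum this expression over $j$. With $\kappa_i=1+(nd)^{1/4}(\|q_i\|+\|q_i'\|)$, the result is

$$ee'(b_i+\delta_i)+ey_i+e'y_i'+\beta_i\sum_ja_{ij}^2a_{ij}'^2+O\{\kappa_i^5(nd)^{-1/4}/d\},$$

where $b_i=\sum_ja_{ij}a'_{ij}/\tau_i$ and

$$|b_i|\lesssim\kappa_i^2\rho,\qquad|\delta_i|\lesssim\kappa_i^4/d,\qquad y_i^2+y_i'^2\lesssim\kappa_i^6\rho/d .$$

Averaging over the signs,

$$\begin{aligned}E\exp\{ee'(b+\delta)+ey+e'y'\}&\le\cosh(b+\delta)\cosh(|y|+|y'|)\\&\le\cosh(b)\exp(|b\delta|+\delta^2/2+y^2+y'^2).\end{aligned}$$

By (S5), the error terms sum over $i$ to at most $C\rho+o(1)$. The product $\prod_i\cosh(b_i)$ is the average of $\exp(V_1)$ over the signs, and $V_2$ does not depend on them. The bound on $V_2$ follows from (S5). ∎

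### S3. Randomly rotated noise

In (1), the spike occupies a direction of its own and is not added to the noise. The next result allows us to pass from one situation to the other.

**Lemma S3.** *Let $\mathcal E$ be a $d\times n$ matrix with independent entries of density $f$ in $\mathcal F$ and variance $\tau$. Let $Y=O\mathcal E$, where $O$ is an independent uniform orthogonal matrix. Replacing the first $m$ rows of $Y$ by independent $N(0,\tau I_n)$ rows changes its law by at most $C\rho$ in total variation.*

*Proof.* Let $p$ be the density of $Y$ relative to independent $N(0,\tau)$ entries. Put $\chi(x)=f'(x)/f(x)+x/\tau$, so that $|\chi(x)|\lesssim1+|x|$. With $\chi$ applied entrywise,

$$\nabla\log p(Y)=E\{O\chi(\mathcal E)\mid Y\}.$$

Since $p$ is invariant under rotations of $\mathbb R^d$, the columns of this gradient lie in the column space of $Y$. The law of $Y$ given $\mathcal E$ depends only on $G=\mathcal E^T\mathcal E=Y^TY$. Therefore

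$$\|\nabla\log p\|_F^2=\operatorname{tr}(J^TG^{-1}J),\qquad J_{jk}=\sum_{i=1}^dE\{x_{ij}\chi(x_{ik})\mid G\}.$$

Write $x_j\chi(x_k)\prod_lf(x_l)$ as the convolution of a product measure $\mu^{jk}$ with the standard normal density on $\mathbb R^n$. The identities $f'=\mu'*\phi$ and $xf=(s\mu-\mu')*\phi$ show that this is possible and that the factors of $\mu^{jk}$ are light.

Let $\ell$ be the function $\ell_\mu$ in Lemma S2(b). By (S1), the Cauchy–Schwarz inequality, Lemma S2(b) and Nelson's inequality,

$$E\big[E\{x_{ij}\chi(x_{ik})\mid G\}\big]^2\le E(\ell_{\mu^{jk}}^2/\ell)\lesssim\|\ell_{\mu^{jk}}\|_4^2\le E\{\ell^{(\sqrt3)}_{\mu^{jk}}\}^2 .$$

We evaluate the last expression by (S2), with $t=|T|$. The coordinates other than $j$ and $k$ have mean zero. Their total contribution is at most $\exp(Cnt^2)$, and the part of odd degree is at most $Cnt^3\exp(Cnt^2)$.

We also have $\int xf=\int\chi f=\int x\chi f=0$. If $j\ne k$, a nonzero moment therefore requires $\alpha_j\ge1$ and $\alpha_k\ge2$. As the total degree is even, the expression is at most

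$$CE\{(t^4+nt^6)e^{Cnt^2}\}\lesssim d^{-2}.$$

If $j=k$, a nonzero moment requires $\alpha_j\ge1$, and the bound is $CE\{(t^2+nt^4)e^{Cnt^2}\}\lesssim d^{-1}$. Summing norms over $i$ gives $EJ_{jk}^2\lesssim1$ for $j\neq k$ and $EJ_{jj}^2\lesssim d$. Hence $E\|J\|_F^2\lesssim nd$.

The rotation in Lemma S1, applied to all the $s_i$ at once, shows that $G$ dominates a standard Wishart matrix with $d-n$ degrees of freedom. Its smallest eigenvalue is thus at least $d/4$, except with probability $e^{-cd}$ (Davidson & Szarek, 2001, Theorem II.13). The exceptional event contributes at most $\{E\|\chi(\mathcal E)\|_F^4\}^{1/2}e^{-cd/2}\lesssim n$. It follows that

$$E\|\nabla\log p\|_F^2\lesssim n .$$

The rows of $Y$ are exchangeable, so the first $m$ rows account for a fraction $m/d$ of this quantity. Apply the Gaussian logarithmic Sobolev inequality (Gross, 1975) to these rows, conditionally on the others. The relative entropy between the two laws in the lemma is at most $Cn/d$, and Pinsker's inequality completes the proof. ∎

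### S4. Proof of Theorem 1

We return to the original units. We first derive a reduction for general $m$, assuming that $\lambda_k\sigma^2\ge2$ for all $k$ and that $\limsup\theta_1<1$. Let $P_1$ and $P_0$ be the laws of $G$ under (1) and under $H_0$.

*Reduction to a shift.* The $k$th column of $\mathcal X$ can be written as $b_kw^k+g_k$, where $b_k^2=\lambda_k-1$ and $g_k$ is an independent standard normal vector. Dividing the moment generating function by that of $g_k$ shows that the entries of $w^k$ are standardized and strictly sub-Gaussian.

Let $\mathcal E$ be the $(d-m)\times n$ matrix of noise scores, and let $Y_1,\ldots,Y_m$ be the first rows of $O\mathcal E$. Write $\mathcal E^T\mathcal E=G_*+\sum_kY_kY_k^T$. Let $H=\sum_kg_k'g_k'^T$, where the $g_k'$ are new standard normal vectors. Two applications of Lemma S3 give

$$\begin{aligned}
G&\approx G_*+H+\sum_k(b_kw^k+g_k)(b_kw^k+g_k)^T\\
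&\approx G_*+H+\sum_k(b_kw^k+Y_k)(b_kw^k+Y_k)^T .
\end{aligned}$$

The last matrix is $H$ plus the cross-product of $\mathcal E+\sum_kb_ku_k(w^k)^T$, where $u_1,\ldots,u_m$ form a uniform orthonormal frame independent of $\mathcal E$. This is the shift model of Section S2, with $q=(b_1u_1,\ldots,b_mu_m)$ and $w=(w^1,\ldots,w^m)$.

By the law of large numbers, with probability tending to one, (S5) holds with $C_0$ depending only on $m$, and $\|n^{-1}w^Tw-I_m\|\le n^{-1/4}$. Condition on these events, which preserves sign invariance. Let $P_0'$ and $Q'$ be the laws obtained from $P_N$ and $Q$ by adding $H$. Proposition S1(a) and Lemma S2(a) give

$$P_1\approx Q',\qquad P_0\approx P_0' . \tag{S9}$$

*The second moment.* We follow the approach of Montanari et al. (2014) and Perry et al. (2018). Here

$$V_1=\sum_{k,l}b_kb_l(u_k^Tu_l')\{(w^k)^Tw'^l\}.$$

Fix $p\ge1$ with $p\limsup\theta_1<1$. At the cost of a factor $1+o(1)$, remove all conditioning except that on $w'$.

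Given the preceding vectors, $u_k$ is uniform on the sphere of a subspace of dimension at least $d-2m$. Its moment generating function at $v$ is thus at most $\exp[\|v\|^2/\{2(d-2m)\}]$. Integrating out the $u_k$ bounds $E\exp(pV_1)$ by

$$\{1+o(1)\}E\exp\left[\frac{p^2+o(1)}{2n}\sum_{k,l}\theta_k\theta_l\{(w^k)^Tw'^l\}^2\right].$$

Linearize each square by $\exp(y^2/2)=E\exp(gy)$. Then use strict sub-Gaussianity of $w^k$ and near-orthogonality of the $w'^l$. This gives

$$E\exp(pV_1)\le\{1+o(1)\}\prod_{k,l}(1-p^2\theta_k\theta_l)^{-1/2}. \tag{S10}$$

Adding $H$ cannot increase the second moment of a likelihood ratio. By Proposition S1(b), $dQ'/dP_0'$ has a bounded second moment.

*Part (i).* The first $m-1$ components add the same independent matrix to $G$ in both models. Removing them cannot make the testing problem harder, so we may take $m=1$.

If $\lambda_1\sigma^2<2$, Lemma S2(a) gives $P_1\approx P_0$ directly. Otherwise, apply the reduction. The laws $P_0'$ and $P_0$ differ in one column, so Lemma S2(a) and (b) show that $P_0'$ is contiguous to $P_0$. By the second moment bound, $Q'$ is contiguous to $P_0'$.

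An event whose $P_0$-probability tends to zero therefore has $Q'$-probability tending to zero. By (S9), its $P_1$-probability is at most $C\rho+o(1)$. The constant $C$ depends only on $K/\sigma$, and in particular not on the distance from $\theta_1$ to one. Apply this to the event $\{\hat m=m\}$, and take $\gamma_0$ large enough.

*Part (ii).* Let $A_-$ be defined as $A$, but from the noise columns alone, and let $\rho_0=\lim\rho$. Its spectral distribution converges to a rescaled Marchenko–Pastur law, or to the semicircle law if $\rho_0=0$. Its largest eigenvalue converges to the edge $2+\rho_0$ (Bai & Yin, 1988; Yin et al., 1988; Chen & Pan, 2012).

For $x>2+\rho_0$, independence and the variance bound for quadratic forms give

$$n^{-1}(z^k)^T(xI_n-A_-)^{-1}z^l\to\zeta(x)1_{\{k=l\}} \tag{S11}$$

in probability. Here $z^k$ is the vector of $k$th scores, and $\zeta(x)=\lim n^{-1}\operatorname{tr}(xI_n-A_-)^{-1}$ increases to $1/(1+\rho_0)$ as $x$ decreases to the edge.

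We have $A=A_-+n^{-1}\sum_k(\theta_k+\rho)z^k(z^k)^T$. If $\liminf\theta_m>1$, then (S11) and a Schur complement show that $A$ has $m$ eigenvalues above some fixed $x>2+\rho_0$, with probability tending to one. By interlacing, at most $m$ eigenvalues exceed the largest eigenvalue of $A_-$. ∎

### S5. Proof of Theorem 2

Now $\rho\to0$ and $\lambda_k\to\infty$, so the reduction applies and both distances in (S9) tend to zero.

Expanding the squares in $V_2$ and using the law of large numbers shows that $V_2\to\beta(\sum_k\theta_k)^2$ in probability. The variable $V_2$ is bounded, and $\exp(V_1)$ is uniformly integrable by (S10) with $p>1$. Taking $p=1$, we find that $L'=dQ'/dP_0'$ satisfies

$$\limsup\int L'^2dP_0'\le\exp(\omega^2). \tag{S12}$$

We use Theorem 1.1 of Chen & Pan (2015). Suppose that the entries are independent and identically distributed with fourth moment $\nu$, that $d/n\to\infty$, and that $h$ is analytic near $[-2,2]$. Then $\operatorname{tr}h(A)$, after deterministic centring, is asymptotically normal with mean zero and variance

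$$(\nu-3)\Psi_1^2+2\sum_{r\ge1}r\Psi_r^2,\qquad\Psi_r=\frac1{2\pi}\int_{-\pi}^\pi h(2\cos t)\cos(rt)\,dt .$$

For $\sum_kS(\theta_k)$ we have $\Psi_1=\sum_k\theta_k/(\nu-1)$ and $\Psi_r=\sum_k\theta_k^r/(2r)$ for $r\ge2$. The variance is therefore $\omega^2$. Let $S_n$ be the centred statistic, so that $S_n\to N(0,\omega^2)$ under $P_0$.

For the semicircle law, $\zeta(\theta+1/\theta)=\theta$. Couple the two hypotheses through $A_-$. By (S11) and the matrix determinant lemma, adding the $m$ spikes changes $S(\theta)$ by

$$\sum_l\left\{-\tfrac12\log(1-\theta\theta_l)+\beta\theta\theta_l\right\}+o_p(1),$$

whereas adding $m$ noise columns changes it by $o_p(1)$. Hence $S_n\to N(\omega^2,\omega^2)$ under $P_1$. By (S9), the same two limits hold under $P_0'$ and $Q'$.

The last step is the projection argument of Janson (1995), used for spike models by Banerjee & Ma (2018). Put $h_M=\min\{\exp(S_n-\omega^2/2),M\}$. Then

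$$\int(L'-h_M)^2dP_0'=\int L'^2dP_0'-2\int h_M\,dQ'+\int h_M^2\,dP_0' .$$

As $n\to\infty$ and then $M\to\infty$, the last two integrals both tend to $\exp(\omega^2)$. By (S12), the left-hand side tends to zero. By (S9), so does $\int|L-h_M|\,dP_0$. Since $S_n$ is tight, $\log L=S_n-\omega^2/2+o_p(1)$ under $P_0$. ∎

### S6. Proof of Theorem 3

Give the loadings (4) independent random signs, and put $w_j=z_j$. Since $\lambda/2\le\lambda-\tau_i\le\lambda$, we have $q_i^2\lesssim\theta(nd)^{-1/2}$. Condition on the first bound in (S5) and on $\|w\|^2\le n+n^{3/4}$. These events have probability tending to one. Proposition S1 then applies, and $P_N$ is exactly the null law.

From (4), $\sum_iq_i^4/\tau_i^2=\theta^2/n$. Averaging over the signs and then linearizing as in (S10),

$$E\exp(V_1)\le E\exp\{\theta^2(w^Tw')^2/(2n)\}\le\{1+o(1)\}(1-\theta^2)^{-1/2}.$$

Thus $Q$ is contiguous to $P_N$. By Proposition S1(a), a test with vanishing size has average power at most $C\rho+o(1)$. Some choice of signs gives no more than the average. ∎

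### S7. Proof of Theorem 4

For $\lambda_1>1+\gamma^{1/2}$ the largest eigenvalue gives a consistent test (Baik & Silverstein, 2006). We therefore assume that $\lambda_1\le1+\gamma^{1/2}$. We construct a test that is consistent uniformly in $U$, which suffices by Section 2.1. Distances between distributions are Kolmogorov distances.

There is a $\delta>0$ such that, for every $d$ and every unit vector $v$, if the law of $v^TZ_1$ is within $\delta$ of $F$, then $\max_i|v_i|\ge0.99$. To see this, choose $r\ge3$ such that the $r$th cumulant of $F$ is nonzero. The variables $v^TZ_1$ are uniformly sub-Gaussian, so convergence of their laws to $F$ forces convergence of this cumulant. Hence $\sum_iv_i^r\to1$, and so $\max_i|v_i|\to1$.

For a unit vector $u$, we have $u^TX_1=c\,v^TZ_1$, where $\|v\|=1$, $1\le c\le\lambda_1^{1/2}$ and $\|v-U^Tu\|\le2(\lambda_1^{1/2}-1)$. The variable $v^TZ_1$ has unit variance and density at most $1/\sigma$. If $\gamma_1$ is small enough, the following therefore hold under both hypotheses, for all $u$.

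1. The distance $\|v-U^Tu\|$ is at most $0.05$.
2. The laws of $u^TX_1$ and $v^TZ_1$ are within $\delta/4$.
3. The empirical law of $u^TX_j$ in the first half of the sample is within $\delta/4$ of its population law.

The third statement holds uniformly in $u$ with probability tending to one, because half-spaces have Vapnik–Chervonenkis dimension $d+1$.

Call $u$ a candidate if its empirical law is within $\delta/2$ of $F$. The first column of $U$ is a candidate, and every candidate is within $0.2$ of a column of $U$ or its negative. A maximal $0.5$-separated set of candidates thus has at most $2d$ members. One of them has inner product at least $7/8$ with the first column of $U$.

Under the alternative, the variance along that member is at least $1+3(\lambda_1-1)/4$. Under the null hypothesis, all the variances equal one. By Bernstein's inequality and a union bound, the second half of the sample estimates all these variances with error $o_p(1)$. Rejecting when the largest estimate exceeds $1+(\lambda_1-1)/2$ gives a consistent test. ∎
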